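\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\real}{{\mathbb R}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\calP}{{\cal P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sch}{\operatorname{Sch}}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \textbf{Counting the Local Minimizers of a Tilted\\[2pt]
Composition of Quadratics is \#P-Hard}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A canonical polynomial of depth $k$ is a composition $V$ of $k$ strictly convex quadratics. For $k=3$, T.~K.~Gao identified the global minimizer of $V(x)-hx$, classified its critical points, and counted them. The first two results extend to every depth. We show that the count becomes intractable when the depth is part of the input. Counting the local minimizers is \#P-hard in one variable, with $h=1$ and with every quadratic taken from the list $y^2$, $y^2/4$, $y^2-2$. With arbitrary rational coefficients, the count requires time exponential in $k$ under the Exponential Time Hypothesis, and minimizing a sum of two canonical polynomials is NP-hard.
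\end{abstract}

{\bf Key Words:} Canonical polynomials; local minimizers; Schwarzian derivative; counting complexity.

\section{Primal Problem and Motivation}
We study the polynomial optimization problem of order $d=2^k$
\[
(\calP)\qquad \min\{P(x)=V(x)-hx \mid x\in\real\},
\]
where
\[
V=q_k\circ\cdots\circ q_1,\qquad q_j(y)=\half a_jy^2+b_jy+c_j,\qquad a_j>0.
\]
We call $V$ a {\em canonical polynomial of depth $k$}. In $\real^n$, the first quadratic is replaced by $\half a_1\|\bx\|^2+{\bf b}^T\bx+c_1$ and the linear term by ${\bf h}^T\bx$.

For $k=2$ the class contains the double-well potential. Deeper potentials of van der Waals type were introduced by D.~Y.~Gao \cite{dgao00,dgao06} as models of phase transitions, with $h$ as the external load and the local minimizers as the stable states. T.~K.~Gao \cite{tgao} treated general coefficients for $k=3$. He showed that the largest root of a dual equation gives the global minimizer, determined the type of every critical point in one dimension, and showed that critical points can only disappear as the load grows. Their number is found by comparing the load with at most three thresholds.

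The question here is how much of this complete solution survives as $k$ grows. The description of the critical points survives intact. Moreover, although the degree is exponential in $k$, a point can be compared with the global minimizer in $O(k)$ exact arithmetic operations when $h\ne0$, and the local minimizers can be counted in $O(k^2)$ such operations when $h=0$. Our main results are the following limits. In the complexity statements the input is the list $q_1,\dots,q_k$, the model is the Turing machine, and \#P-hardness is under polynomial-time Turing reductions.
\begin{itemize}
\item Counting the local minimizers of $V(x)-x$ is \#P-hard even if each $q_j$ is one of three fixed quadratics, so that the input is just a word (Theorem \ref{main}).
\item For rational coefficients, the Exponential Time Hypothesis (ETH) rules out counting in time $2^{o(k)}$ times a polynomial in the input size. Expanding $V$ is thus optimal up to the constant in the exponent (Theorem \ref{eth}).
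\item Among potentials with the maximal number of critical points, the comparison of the load with the thresholds has $2^{\Theta(k^2)}$ possible outcomes (Theorem \ref{cases}).
\item For rational coefficients, minimizing a sum of {\em two} canonical polynomials is NP-hard, even with a gap doubly exponential in $k$ (Theorem \ref{sum}).
\end{itemize}

The closest lower bounds that we know concern univariate polynomials given by arbitrary straight-line programs. Building on Plaisted \cite{plaisted}, Perrucci and Sabia \cite{ps} proved that detecting a real root of such a polynomial is NP-hard. B\"urgisser and Jindal \cite[Theorem 1.3]{bj} proved that counting the real roots is \#P-hard. Their instances are sums of squares, one for each clause of a formula, built from Chebyshev polynomials of many prime degrees. Theorem \ref{main} strengthens the counting result to the equations $V'(x)=1$, where $V$ is a single chain of quadratics. The encoding is also different: we store the subset sums of given integers in the logarithms of the slopes of $V$.

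Sections 2 and 3 extend the results of \cite{tgao} to every depth. Section 4 contains the construction and the main theorem. Section 5 derives the other limits and gives an example.

\section{Complete Solutions}
In $\real^n$ the gradient of $V$ is parallel to $a_1\bx+{\bf b}$. Hence, for ${\bf h}\ne{\bf 0}$, the critical points are exactly those of the restriction to the line through $-{\bf b}/a_1$ with direction ${\bf h}$. We therefore take $n=1$. After a translation and a reflection, $V$ is even and $h\ge0$.

Put $y_0=x$ and $y_j=q_j(y_{j-1})$. The canonical dual variables are $s_j=a_jy_{j-1}+b_j$, and
\[
V'=s_1s_2\cdots s_k .
\]
Let $0=r_0<r_1<\dots<r_p$ be the nonnegative zeros of $V'$. We call each interval $I=(r_{i-1},r_i)$ a {\em region} and
\[
H(I)=\max_{x\in I}|V'(x)|
\]
its {\em threshold}. For $k=3$ the regions correspond to the sets ${\cal S}_a^-$, ${\cal S}_1$, ${\cal S}_2$ of \cite{tgao}. The case analysis given there can be replaced by the minimum principle for maps with negative Schwarzian derivative, due to Singer \cite{singer}.

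\begin{thm}\label{local}
Let $h>0$, and let $\mu$ be the number of regions with $H(I)>h$. Then $P$ has exactly $\mu+1$ local minimizers and $\mu$ local maximizers, and $P''\ne0$ at each of them. The only other critical points are inflection points, one for each region with $H(I)=h$.
\end{thm}
{\em Proof}. The Schwarzian derivative $\Sch f=f'''/f'-\frac32(f''/f')^2$ satisfies $\Sch(q\circ f)=(\Sch q\circ f)f'^2+\Sch f$. Wherever $V'\ne0$, this gives
\[
\Sch V=-\frac32\sum_{j=1}^k\left(\frac{s_j'}{s_j}\right)^2<0,
\]
so $\varphi=|V'|^{-1/2}$ satisfies $\varphi''=-\half\varphi\,\Sch V>0$. On a region, $\varphi$ tends to $+\infty$ at both ends. Thus $|V'|$ rises from $0$ to $H(I)$ and returns to $0$, and $V''$ vanishes in $I$ only at the maximum. On $(r_p,\infty)$ the convex function $\varphi$ tends to $0$ at infinity, so $V''>0$ there.

Since $V'$ is odd, it is positive on exactly one of $I$ and $-I$. On that interval $V'-h$ has the sign pattern $-,+,-$ if $H(I)>h$, touches zero once if $H(I)=h$, and is negative otherwise. There is one more local minimizer in $(r_p,\infty)$, and $V'-h<0$ everywhere else. \hfill $\Box$

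\begin{remark}\label{unloaded}
For $h=0$ the local extrema can be counted by lap counting in the manner of \cite{mt}. For each extreme value of $y_j$, record how many local minima and maxima have that value. Let $v$ be the vertex of $q_{j+1}$. On passing to $y_{j+1}$, an extremum keeps its type if its value exceeds $v$, changes type if its value is below $v$, and becomes a minimum if its value equals $v$. The new extrema are minima of value $q_{j+1}(v)$ at the sign changes of $y_j-v$, and their number is
\[
2\big(\#\{\mbox{minima of value}<v\}-\#\{\mbox{maxima of value}\le v\}\big).
\]
Each step adds at most one value to the record, so $O(k^2)$ arithmetic operations and comparisons suffice.
\end{remark}

\section{Global Extremality Conditions}
The criterion of \cite{dgao06,tgao} for the global minimizer also holds at every depth.

\begin{thm}\label{global}
For $h>0$, the largest critical point $\bar x$ of $P$ is its unique global minimizer. Furthermore, $x>\bar x$ if and only if all $s_j(x)$ are positive and their product exceeds $h$.
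\end{thm}
{\em Proof}. Each $s_j$ is positive for large $x$ and has no zero beyond $r_p$. So all $s_j(r_p)\ge0$, and $s_i(r_p)=0$ for some $i$. Then $y_i(r_p)$ is the minimum of $q_i$, whence $y_i(x)\ge y_i(r_p)$ for all $x$. For $j>i$ the quadratic $q_j$ increases on $[y_{j-1}(r_p),\infty)$, so by induction $V(x)\ge V(r_p)$. Hence $P(x)>P(r_p)$ for $x<r_p$. On $[r_p,\infty)$, $P$ is strictly convex with minimizer $\bar x$.

If all $s_j(x)>0$, induction on $j$ shows that all $y_j$ and $s_j$ increase on $[x,\infty)$, so $x>r_p$. Conversely, all $s_j$ are positive on $(r_p,\infty)$. The second claim follows because $V'$ increases on that interval. \hfill $\Box$

\section{One-Dimensional Problem}
By Theorem \ref{local}, counting local minimizers means counting the thresholds above $h$. We now construct potentials whose thresholds we can prescribe.

\subsection{Prescribed thresholds}
Fix an integer $m\ge1$, an even integer $D\ge2$, and numbers $\eps,\eps_1,\dots,\eps_m$ with
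\begin{equation}\label{hyp}
0<\eps_j\le\eps\le\frac35,\qquad \frac{m\eps}{D}\le\frac1{100}.
\end{equation}
Define
\[
u_0=x,\qquad u_j=\frac{u_{j-1}^D-1}{\eps_j},\qquad g=u_m,
\]
\[
G(u)=(u^D-1)^D,\qquad W(x)=G(g(x)).
\]
When $D$ is a power of two, $W$ is an even canonical polynomial. We have $G'(u)=D^2\big(u(u^D-1)\big)^{D-1}$, so
\[
K:=\max_{[0,1]}|G'|=D^2\left(D(D+1)^{-1-1/D}\right)^{D-1}.
\]
Clearly $K\le D^2$, and $K\ge1$ because $G(0)=1$ and $G(1)=0$.

For $S\subseteq[m]=\{1,\dots,m\}$, let $\sigma_j=1$ if $j\in S$ and $\sigma_j=-1$ otherwise. Put $\gamma=1-1/D$ and
\[
E_S=\prod_{j=1}^m\frac{D}{\eps_j}(1+\eps_j\sigma_j)^\gamma,\qquad E=E_\emptyset,\qquad
\omega_j=\gamma\log\frac{1+\eps_j}{1-\eps_j}.
\]
Then $\log E_S=\log E+\sum_{j\in S}\omega_j$.

\begin{thm}\label{thresholds}
Under (\ref{hyp}), $W$ has exactly $2^{m+1}-1$ regions. Of these, $2^m$ are the inner regions
\[
I_S=\{x>0\mid \sigma_ju_j(x)>0\ (1\le j\le m),\ |g(x)|<1\},\qquad S\subseteq[m],
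\]
whose thresholds satisfy
\begin{equation}\label{spectrum}
\Big|\log\frac{H(I_S)}{KE}-\sum_{j\in S}\omega_j\Big|\le\frac{15m\eps^2+10\eps_m\log(2D)}{D}.
\end{equation}
Each of the other $2^m-1$ thresholds exceeds every $H(I_S)$.
\end{thm}
{\em Proof}. If $|v|\le3/2$, then $|\eps_jv|\le9/10$, and hence
\begin{equation}\label{logbound}
|\log(1+\eps_jv)|\le\frac{\log10}{0.9}\,|\eps_jv|\le4\eps .
\end{equation}
The equation $(u^D-1)/\eps_j=v$ therefore has two real solutions $u=\pm(1+\eps_jv)^{1/D}$, with $\big||u|-1\big|\le e^{4\eps/D}-1\le5\eps/D\le1/20$. Let
\[
X=\{x>0\mid |g(x)|\le3/2\}.
\]
Backward induction gives $\big||u_j|-1\big|\le5\eps/D$ on $X$ for $0\le j<m$. It also shows that $X$ consists of $2^{m-1}$ disjoint closed intervals, one for each choice of the signs of $u_1,\dots,u_{m-1}$. Each is mapped by $g$ diffeomorphically onto $[-3/2,3/2]$, and
\begin{equation}\label{slope}
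|g'|=\prod_{j=1}^m\frac{D}{\eps_j}|u_{j-1}|^{D-1}=\prod_{j=1}^m\frac{D}{\eps_j}(1+\eps_ju_j)^\gamma\qquad\mbox{on }X.
\end{equation}
For $|u|\le21/20$ the derivative of $\log(1+\eps_ju)$ is at most $3\eps$. So if $x\in X$ and $u_j(x)$ has sign $\sigma_j$ for $1\le j<m$, then
\begin{equation}\label{approx}
\left|\log\frac{|g'(x)|}{E_S}-\gamma\log\frac{1+\eps_mg(x)}{1+\eps_m\sigma_m}\right|\le\frac{15m\eps^2}{D}.
\end{equation}

Next we locate the regions. The zeros of $W'$ are the points where $g\in\{-1,0,1\}$ and the zeros of $g'$. At a zero of $g'$, some $u_j$ with $0\le j<m$ vanishes. Since $u_j$ has at most $2^j$ distinct real zeros, $g'$ has at most $2^m-1$. But $g$ has $2^m$ real zeros, so by Rolle's theorem $g'$ has exactly one zero between consecutive zeros of $g$, and no others. The nonnegative zeros of $W'$ are thus the origin, three points in each component of $X$, and one point between any two consecutive components. This gives the $2^m$ inner regions and $2^m-1$ others.

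Each of the others contains a point where $|g|=3/2$. At such a point $|G'(g)|\ge D^2(15/8)^{D-1}>Ke^{0.3D}$. By (\ref{logbound}) and (\ref{slope}), $|g'|$ varies over $X$ by a factor of at most $e^{8m\eps}\le e^{0.08D}$. This proves the last assertion.

Finally, on $I_S$ the variable $u=|g|$ ranges over $(0,1)$. Put
\[
\rho(u)=\left(\frac{1+\eps_m\sigma_mu}{1+\eps_m\sigma_m}\right)^\gamma ,
\]
so that $\rho\le5/2$ and $|\log\rho(u)|\le\frac52\eps_m(1-u)$. If $|G'(u)|<K/4$, then $|G'(u)|\rho(u)<K$. If $|G'(u)|\ge K/4$, as is the case at the maximizer of $|G'|$, then $D^2u^{D-1}\ge1/4$, and so $1-u\le-\log u\le4\log(2D)/D$. Therefore
\[
\left|\log\frac{\max_{[0,1]}|G'|\rho}{K}\right|\le\frac{10\eps_m\log(2D)}{D}.
\]
Together with (\ref{approx}) this gives (\ref{spectrum}). \hfill $\Box$

\subsection{Counting critical points}
For nonnegative integers $w_1,\dots,w_m$, write
\[
w(S)=\sum_{j\in S}w_j,\qquad \nu(t)=\#\{S\subseteq[m]\mid w(S)>t\}.
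\]
Let $D$ be a power of two, and let $t$ be an integer with $0\le t<w([m])$. Suppose that $h,\delta>0$ satisfy
\begin{equation}\label{match}
\left|\log\frac{H(I_S)}{h}-\delta\Big(w(S)-t-\half\Big)\right|<\frac\delta2\qquad\mbox{for all }S.
\end{equation}
Then $H(I_S)>h$ when $w(S)>t$, and $H(I_S)<h$ otherwise. In particular $H(I_{[m]})>h$, so the $2^m-1$ remaining thresholds also exceed $h$. By Theorem \ref{local},
\begin{equation}\label{count}
W(x)-hx\ \mbox{ has exactly }\ 2^m+\nu(t)\ \mbox{ local minimizers,}
\end{equation}
and all its critical points are nondegenerate. We now achieve (\ref{match}) with three fixed quadratics.

\begin{thm}\label{main}
Given $q_1,\dots,q_k\in\{y^2,\ y^2/4,\ y^2-2\}$, it is \#P-hard to compute the number of local minimizers of
\[
P(x)=(q_k\circ\cdots\circ q_1)(x)-x,
\]
even when all critical points of $P$ are nondegenerate. Computing the number of real critical points is also \#P-hard, in every dimension $n$.
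\end{thm}
{\em Proof}. We reduce from counting the perfect matchings of a bipartite graph, which is \#P-hard by Valiant's theorem \cite{valiant}.

{\em Step 1: the weights.} Let the graph have vertices $0,\dots,2r-1$ and $m\ge1$ edges. Put $R=m+1$ and $L=10R^{2r}$. If the $j$th edge joins $a$ and $b$, let $w_j=L+R^a+R^b$. Then $L\le w_j\le1.1L$, and
\[
w(S)=|S|L+\sum_a\deg_S(a)R^a .
\]
All degrees are smaller than $R$, so $S$ is a perfect matching exactly when $w(S)=T:=rL+\sum_aR^a$. If $T\ge w([m])$ the count is immediate. Otherwise it equals $\nu(T-1)-\nu(T)$. It suffices, then, to compute $\nu(t)$ for a given integer $0\le t<w([m])$.

{\em Step 2: the available blocks.} Let $D=2^\ell$ be the least power of two with $\sqrt D\ge100mL$. The compositions of $i$ quadratics from $\{y^2,y^2/4\}$ are exactly the monomials
\begin{equation}\label{monomial}
4^{-N}y^{2^i},\qquad 0\le N<2^i,
\end{equation}
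where the binary digits of the integer $N$ specify the quadratics. Put $\lambda(N)=2^{(4N+1)/D}$ for integers $N\ge0$. Taking $i=\ell-1$ and then applying $y^2-2$ gives the block
\[
B_\lambda(y)=16^{-N}y^D-2=2\big((y/\lambda)^D-1\big),\qquad \lambda=\lambda(N),\quad 0\le N<D/2 .
\]
For every $\xi\ge1$, some $N\ge0$ has $|\log(\lambda(N)/\xi)|\le2\log2/D$. From an approximation of $\log\xi$ to within $1/(2D)$ we can therefore find $N$ with $|\log(\lambda(N)/\xi)|\le3/D$. We call this {\em rounding} $\xi$ to $\lambda(N)$.

{\em Step 3: the parameters.} Let $\delta=1.2/L$, so that $1.2\le\delta w_j\le1.32$. Round $2\tanh(\delta w_j/2)\in[1.07,1.16]$ to $\lambda_j=\lambda(N_j)$, and set $\eps_j=\lambda_j/2$. Then $1/2\le\eps_j\le3/5$ and $N_j<D/2$, and (\ref{hyp}) holds with $\eps=3/5$. For $0<z\le3/5$, the function $\log\frac{1+z}{1-z}$ is at most $\log4$, and its derivative with respect to $\log z$ is less than $2$. At $z=\tanh(\delta w_j/2)$ it equals $\delta w_j$. Hence
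\[
|\omega_j-\delta w_j|\le\frac6D+\frac{\log4}{D}\le\frac8D .
\]
The number $\xi=KEe^{\delta(t+1/2)}$ satisfies $1\le\xi\le D^2(2D)^m4^m$. Round it to $h=\lambda(N)$, and write $N=MD/2+N_0$ with $0\le N_0<D/2$. Then
\[
h=4^M\lambda_0,\qquad \lambda_0=\lambda(N_0),\qquad 0\le M\le(m+2)\log_2(8D)<D/2 .
\]
By (\ref{spectrum}), the left side of (\ref{match}) is at most
\[
\frac{6m+6\log(2D)+8m+3}{D}\le\frac1{\sqrt D}<\frac\delta2 ,
\]
where we used $\sqrt D\ge100mL$. So (\ref{count}) holds.

{\em Step 4: the word.} Apply $B_{\lambda_0},\dots,B_{\lambda_m}$ to $x$ in this order, and evaluate all $u_j$ at $z=x/\lambda_0$. Since $B_{\lambda_{j-1}}(\lambda_{j-1}u_{j-1})=2\eps_ju_j=\lambda_ju_j$, the result is $2(g(z)^D-1)$. Then apply $4^{-(M+D/2)}y^D$, which is of the form (\ref{monomial}). We obtain a composition $V$ of $k=(m+2)\ell$ of the three quadratics, with
\[
V(x)-x=4^{-M}\big(W(z)-hz\big).
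\]
By (\ref{count}), this polynomial has $2^m+\nu(t)$ local minimizers and $2(2^m+\nu(t))-1$ critical points, all nondegenerate.

Since $\ell=O(\log(mL))$, the word has polynomial length. Finding it requires only the evaluation of logarithms and exponentials to $O(\ell)$ bits, which takes polynomial time. In $\real^n$, take ${\bf h}$ to be a coordinate unit vector; by Section 2 the number of critical points is unchanged. \hfill $\Box$

\section{Applications}
With arbitrary rational coefficients, one quadratic per weight is enough. Let $m\ge3$ and $L\ge1$, and take integers $0\le w_j\le L$ with $w_1=w_m=0$. Throughout this section,
\[
D=2,\qquad \delta=\frac1{1000mL^2},\qquad \eps_j=\delta w_j+\delta^2,\qquad \eps=2\delta L .
\]
Then (\ref{hyp}) holds and $W$ has depth $m+2$. Since $\omega_j=\operatorname{artanh}\eps_j$, we have $|\omega_j-\delta w_j|\le\delta^2+\eps^3\le2\delta^2L^2$. Thus (\ref{spectrum}) gives
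\begin{equation}\label{small}
\left|\log\frac{H(I_S)}{KE}-\delta w(S)\right|\le(32m+7)\delta^2L^2\le\frac{\delta}{25}.
\end{equation}
In particular, (\ref{match}) holds whenever
\begin{equation}\label{load}
\left|\log\frac{h}{KE}-\delta\Big(t+\half\Big)\right|\le\frac\delta4 .
\end{equation}

For example, $w=(0,3,5,8,0)$ and $L=8$ give a potential of order $128$ with $64$ local minimizers. Under the load $h=KEe^{\delta(t+1/2)}$ their number is as follows.
\[
\begin{array}{c|ccccccc}
t&0&3&5&7&8&11&13\\ \hline
\mbox{local minimizers}&60&56&52&52&44&40&36
\end{array}
\]
The double drop at $t=8$ records the two subsets of $\{3,5,8\}$ with sum $8$.

\subsection{Running time}
{\sc Subset Sum} asks whether $w(S)=t$ for some $S$. The standard reduction \cite[Section 34.5.5]{clrs} turns a 3-SAT formula with $r$ variables and clauses in total into an instance with $O(r)$ integers of $O(r)$ bits. By \cite{ipz}, ETH implies that 3-SAT cannot be solved in time $2^{o(r)}$.

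\begin{thm}\label{eth}
Under ETH, no algorithm counts the local minimizers of $V(x)-x$, for all rational canonical polynomials $V$ of depth $k$, in time $2^{o(k)}$ times a polynomial in the input size.
\end{thm}
{\em Proof}. Pad the above instance with two zero weights. We may assume $0<t<w([m])$. For each of the targets $t-1$ and $t$, compute a rational $h$ of polynomial bit length satisfying (\ref{load}), and put $V=W/h$. Its depth is $m+2=O(r)$. By (\ref{count}), the two counts differ exactly when the instance has a solution. \hfill $\Box$ \\

Conversely, expanding $V$ and isolating the real roots of $V'-1$ takes time $2^{O(k)}$ times a polynomial in the input size.

\subsection{Number of cases}
Suppose that $V'$ has $2^k-1$ distinct real zeros, as in the examples of \cite{tgao}. Number the $2^{k-1}-1$ regions from left to right. For $h>0$, the {\em pattern} of $(V,h)$ is the set of indices of the regions with $H(I)>h$. It specifies which local minimizers survive the load.

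\begin{thm}\label{cases}
The number of patterns that occur at depth $k$ is at least $2^{(1-o(1))k^2}$ and at most $2^{O(k^2)}$.
\end{thm}
{\em Proof}. Take $m=k-2$. By Theorem \ref{thresholds}, $W'$ has $2^k-1$ distinct real zeros. The index of $I_S$ does not depend on the weights, because each positive inverse branch is increasing and lies to the right of the corresponding negative branch, which is decreasing. So under (\ref{load}) the pattern determines the family $\{S\mid w(S)>t\}$. After complementing some variables, every nonconstant Boolean threshold function of $k-4$ variables arises in this way. Zuev \cite{zuev} proved that there are $2^{(1+o(1))r^2}$ threshold functions of $r$ variables. Dividing by $2^{k-4}$ gives the lower bound.

For the upper bound, consider
\[
\Delta=h\,a_1\cdots a_k\,\operatorname{disc}(V')\operatorname{disc}(V'-h),
\]
a polynomial of degree $2^{O(k)}$ in the $3k+1$ parameters. A slight increase of $h$ preserves any given pattern and makes $\Delta\ne0$. On the connected component of $\{\Delta\ne0\}$ containing this point, the zeros of $V'$ stay real and simple. The thresholds vary continuously there and never equal $h$, since otherwise $V'-h$ would have a multiple zero. The pattern is therefore constant on the component. By Milnor \cite{milnor}, a real algebraic set of degree at most $\beta$ in $\real^N$ has at most $\beta(2\beta-1)^{N-1}$ components. Applying this to $\{z\Delta=1\}\subset\real^{3k+2}$ gives $2^{O(k^2)}$. \hfill $\Box$

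\subsection{Sum of two canonical polynomials}
Theorem \ref{global} has no efficient counterpart for two potentials unless ${\rm P}={\rm NP}$.

\begin{thm}\label{sum}
Given two even, nonnegative, rational canonical polynomials $V_1,V_2$ of the same order $d=2^k$, it is NP-hard to distinguish between
\[
\min(V_1+V_2)\le2^{-\sqrt d}\qquad\mbox{and}\qquad\min(V_1+V_2)\ge2^{\sqrt d}.
\]
Under ETH this cannot be done in time $2^{o(k)}$ times a polynomial in the input size.
\end{thm}
{\em Proof}. Take a padded instance of {\sc Subset Sum} with $0\le t\le mL$. Each component of $X$ determines the signs $\sigma_1,\dots,\sigma_{m-1}$. Since $w_m=0$, it also determines $w(S)$. As $\eps_1=\eps_m=\delta^2$, on $X$ we have $|\log x|\le\delta^2$, and the second term in (\ref{approx}) has modulus at most $2\delta^2$. Hence
\[
\left|\log\frac{x|g'(x)|}{E}-\delta w(S)\right|\le(32m+3)\delta^2L^2\le\frac\delta{25}.
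\]
Compute a rational $\kappa>1$ of polynomial bit length such that $\tau=\log\kappa$ satisfies $|\log(\tau E)+\delta t|\le\delta/20$. Then, on $X$,
\[
\tau x|g'(x)|=e^{\delta(w(S)-t+\theta(x))}\le1.01,\qquad|\theta(x)|\le\frac1{10}.
\]
Let $x>0$ and $|g(x)|\le1/4$. Since $1/4+1.01<3/2$, the interval $[x,\kappa x]$ stays in one component of $X$. The mean value theorem in the variable $\log x$ gives
\begin{equation}\label{difference}
|g(\kappa x)-g(x)|=e^{\delta(w(S)-t+\theta)}\qquad\mbox{for some }|\theta|\le\frac1{10}.
\end{equation}
Define
\[
V_1(x)=\left(\frac{g(x)}{0.22\,\delta}\right)^{2^m},\qquad
V_2(x)=\left(\frac{g(\kappa x)-1}{0.22\,\delta}\right)^{2^m}.
\]
Both are even canonical polynomials of depth $k=2m$, and $2^m=\sqrt d$.

Suppose that $w(S)=t$ for some $S$. On the corresponding component, $g'$ has sign $\sigma_1\cdots\sigma_{m-1}$. Because $w_1=0$, we may choose $\sigma_1$ to make this sign positive. At the zero $x$ of $g$ in that component, (\ref{difference}) gives $|g(\kappa x)-1|\le e^{\delta/10}-1\le0.11\delta$. Thus $V_1(x)+V_2(x)\le2^{-\sqrt d}$.

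Suppose that no such $S$ exists. If $|g(x)|\le1/4$, then $x\ne0$, and by evenness we may take $x>0$. Since $|w(S)-t|\ge1$, (\ref{difference}) gives
\[
|g(\kappa x)-1-g(x)|\ge1-e^{-0.9\delta}\ge0.88\delta .
\]
So one of $|g(x)|$ and $|g(\kappa x)-1|$ is at least $0.44\delta$. The same is true if $|g(x)|>1/4$. Hence $V_1+V_2\ge2^{\sqrt d}$ everywhere. The claim under ETH follows because $k=2m$. \hfill $\Box$ \\

Replacing $x$ by $\|\bx\|$ gives the same result for rotation-invariant potentials in any dimension.

\section{Conclusions}
The classification of critical points and the global optimality condition for 8$^{th}$ order canonical polynomials hold at every order $2^k$. Efficient computation is more limited: a linear load makes the number of local minimizers \#P-hard to compute, and a second canonical term makes global minimization NP-hard.

Three fixed quadratics suffice for the first statement. One cannot suffice unless ${\rm NP}\subseteq{\rm P/poly}$, since with $h=1$ there would be only one instance of each depth. We leave open the case of two fixed quadratics, and the complexity of deciding whether $P$ has more than one local minimizer.

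\end{document}
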